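# A short proof of the maximum principle for discrete-time control systems driven by fractional noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stochastic maximum principle of Han and Li for finite-horizon discrete-time systems driven by fractional noises. The control domain is convex, the dynamics are Lipschitz and differentiable, and the costs are differentiable with state derivatives of linear growth. The data and controls have a moment of order greater than two, the initial information is independent of the noise, and the optimal cost is finite. The adjoint equation is understood through conditional expectations, which covers its pathwise solutions when they exist. The proof uses the chain rule along each path and one application of dominated convergence. It needs no variation equation, no duality computation and no bound on the control derivative of the cost. The linear quadratic problem is treated as an application.

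## 1 Introduction

The stochastic maximum principle (SMP) gives necessary conditions for optimality in terms of an adjoint process. It goes back to Kushner [1] and Bismut [2], and Peng [3] treated non-convex control domains with controlled diffusion. The adjoint process solves a backward stochastic differential equation, whose nonlinear theory is due to Pardoux and Peng [4].

In discrete time the adjoint equation is a backward stochastic difference equation (BSΔE). Lin and Zhang [5] proved an SMP for multiplicative white noise, and Dong, Nie and Wu [6] considered mean-field systems.

For a Hurst parameter $H\in(0,1)$, the fractional Brownian motion $B^H$ is the centered Gaussian process with covariance
$$\mathbb E[B^H(t)B^H(s)]=\tfrac12\left(t^{2H}+s^{2H}-|t-s|^{2H}\right).$$
Han, Hu and Song [7] studied continuous-time control systems driven by $B^H$. Han and Li [8] obtained an SMP for discrete-time systems driven by the fractional noise $\xi_n=B^H(n+1)-B^H(n)$. Their result has been extended to infinite horizons [9], games [10] and mean-field systems [11]. Statement numbers from [8] refer to its arXiv version.

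The problem in [8] is to control the system
$$X_{n+1}=X_n+b(n,X_n,u_n)+\sigma(n,X_n,u_n)\xi_n,\quad 0\le n\le N-1,\qquad X_0=x_0,\tag{1.1}$$
so as to minimize
$$J(u)=\mathbb E\,\mathcal C(u),\qquad \mathcal C(u)=\sum_{n=0}^{N-1}l(n,X_n,u_n)+\Phi(X_N).\tag{1.2}$$
We reprove the main result, [8, Theorem 2], for every $H\in(0,1)$. Our Theorem 2 keeps its hypotheses, except that the derivatives of $b$ and $\sigma$ need not be Lipschitz or even continuous. We make three conventions explicit: the initial σ-algebra is independent of the noise, the optimal cost is finite, and the adjoint pair is defined by conditional expectations. The last convention is how the pair is constructed in [8], and Remark 1 explains why it is needed.

The proofs in [8, 11] have three main stages. They solve a nonlinear BSΔE, show that difference quotients of the state converge in $L^2$ to the solution of a variation equation, and eliminate that solution by summation by parts. Because the noise is correlated with its coefficient, the first two stages track a different integrability exponent at each time. Han and Xu [12, Theorem 4.2] give a shorter proof, again with a variation equation and summation by parts. They assume that $\sigma$ is bounded and that $b,\sigma,l,\Phi$ have bounded first and second derivatives, which excludes quadratic costs.

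The proof below has none of these stages. We freeze the future controls and regard the remaining cost on each path as an ordinary function of the current state. The chain rule gives a recursion for its derivative, and conditioning this recursion gives the adjoint equation. We then change the control at one time, on an event where the asserted inequality fails, and show that this event is null.

The pathwise adjoint is the classical backpropagation recursion, and conditioning it is a known idea. The closest argument is that of Carpentier, Cohen and Dallagi [13, Theorems 2.3 and 2.4], who do this for general noises. They assume continuous, square-integrable derivatives, including $l_u$. They also use the gradient of $J$ in $L^2$, projections onto constraint sets and results on measurable minimizers. Han and Xu [12, Theorem 4.3] differentiate the pathwise cost for fractional noises under the boundedness assumptions above. Jeon et al. [14] also combine the chain rule for the remaining cost with the tower property. Perturbation at a single time is standard; see, for example, [15].

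What we add is a pathwise bound (Lemma 2) and a choice of the perturbation event before any limit is taken. With these, the argument needs no differentiability of $J$ and no convex analysis in $L^2$. This matters under the hypotheses of [8], which do not bound $l_u$ and allow $J$ to have no finite derivative in an admissible direction (Remark 2).

Section 2 solves the linear BSΔE explicitly. Section 3 proves the maximum principle. Section 4, which is not needed for that proof, treats the linear quadratic problem.

## 2 Backward stochastic difference equations

Let $(\Omega,\mathcal F,P)$ carry $B^H$ and a σ-algebra $\mathcal F_0$ independent of the noise. This independence is implicit in [8, Lemma 1]. Put
$$\mathcal F_n=\mathcal F_0\vee\sigma(\xi_0,\dots,\xi_{n-1}),\qquad \mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n].$$
As in [8], we use scalar notation. Remark 3 covers arbitrary dimensions.

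We work in the vector space
$$L^{2+}=\bigcup_{r>2}L^r(\Omega,\mathcal F,P).$$
It is stable under each $\mathbb E_n$. By Hölder's inequality, it is also stable under multiplication by any random variable with finite moments of all orders. The product of two of its elements is integrable. We use these facts without further comment.

We first recall the white noise of [8], which is the usual Gaussian innovation sequence. The arrays called $b(\cdot,\cdot)$ and $a(\cdot,\cdot)$ there are called $\beta$ and $\alpha$ here.

**Lemma 1.** *The covariance matrix $\Sigma$ of $\xi=(\xi_0,\dots,\xi_{N-1})^\top$ is positive definite. Write $\Sigma=\beta\beta^\top$, with $\beta$ lower triangular and $\beta_n:=\beta(n,n)>0$. Set*
$$\alpha=\beta^{-1},\qquad \eta=\alpha\xi,\qquad c(n,k)=\sum_{j=0}^{n-1}\beta(n,j)\alpha(j,k),\qquad \zeta_n=\sum_{k=0}^{n-1}c(n,k)\xi_k .$$
*Then $\eta_n$ is standard Gaussian, $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$, and*
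$$\xi_n=\zeta_n+\beta_n\eta_n,\qquad \mathbb E_n\xi_n=\zeta_n.\tag{2.1}$$

*Proof.* By scaling, $|t|^{2H}=C_H\int_{\mathbb R}|e^{it\theta}-1|^2|\theta|^{-1-2H}d\theta$ for a constant $C_H>0$. Polarization gives, for $z\in\mathbb R^N\setminus\{0\}$,
$$z^\top\Sigma z=C_H\int_{\mathbb R}\Big|\sum_{k=0}^{N-1}z_ke^{ik\theta}\Big|^2\,|e^{i\theta}-1|^2\,|\theta|^{-1-2H}d\theta>0 .$$
The Gaussian vector $\eta$ has identity covariance and is independent of $\mathcal F_0$. Since $\alpha$ and $\beta$ are triangular, $\mathcal F_n=\mathcal F_0\vee\sigma(\eta_0,\dots,\eta_{n-1})$. This proves the claims about $\eta_n$. Row $n$ of $\xi=\beta\eta$ then gives (2.1). ∎

Let $f,g,h$ be adapted processes, with $f_n\in L^{2+}$ and $g,h$ bounded. Let $y\in L^{2+}$ be $\mathcal F_N$-measurable. Consider the linear BSΔE
$$p_n+q_n\eta_n=\Theta_{n+1},\quad 0\le n\le N-1,\qquad p_N=y,\quad q_N=0,\tag{2.2}$$
where
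$$\Theta_N=y,\qquad \Theta_n=f_n+p_n(g_n+h_n\xi_n)+\beta_nq_nh_n\quad(n<N).$$
A *solution* is an adapted square-integrable pair $(p,q)$ with these terminal values such that
$$p_n=\mathbb E_n\Theta_{n+1},\qquad q_n=\mathbb E_n[\eta_n\Theta_{n+1}],\qquad 0\le n\le N-1.\tag{2.3}$$

**Remark 1.** An adapted square-integrable pair that satisfies (2.2) almost surely also satisfies (2.3), because $\mathbb E_n\eta_n=0$ and $\mathbb E_n\eta_n^2=1$. Our results therefore apply to every such pathwise solution.

The proof of [8, Theorem 1] defines the pair by (2.3) and then asserts the pathwise identity, which can fail. For $N=1$, trivial $\mathcal F_0$ and $y=\cos\xi_0$, it would make $\cos\xi_0$ an affine function of $\xi_0$. In general (2.2) holds up to a remainder that is conditionally orthogonal to $1$ and $\eta_n$. This is an established meaning of a BSΔE [16], and it is the one adopted in [11, 12].

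The solution is obtained by conditioning a recursion that runs along each path.

**Theorem 1.** *For $f,g,h,y$ as above, define*
$$\lambda_N=y,\qquad \lambda_n=f_n+\lambda_{n+1}(g_n+h_n\xi_n).\tag{2.4}$$
*Then (2.2) has a unique solution in the sense of (2.3). For $0\le n\le N-1$ it is given by*
$$p_n=\mathbb E_n\lambda_{n+1},\qquad q_n=\mathbb E_n[\eta_n\lambda_{n+1}],\tag{2.5}$$
*and it satisfies*
$$\mathbb E_n[\lambda_{n+1}\xi_n]=p_n\zeta_n+\beta_nq_n.\tag{2.6}$$

*Proof.* Uniqueness holds because (2.3) determines $(p_n,q_n)$ from $(p_{n+1},q_{n+1})$.

Each $\lambda_n$ lies in $L^{2+}$, so (2.5) defines an adapted pair in $L^{2+}$. This pair satisfies (2.6) by (2.1). Hence, for $n<N$,
$$\mathbb E_n\lambda_n=f_n+p_ng_n+(p_n\zeta_n+\beta_nq_n)h_n=\mathbb E_n\Theta_n ,$$
and also $\lambda_N=\Theta_N$. Since $\eta_n$ is $\mathcal F_{n+1}$-measurable, the tower property lets us replace $\lambda_{n+1}$ by $\Theta_{n+1}$ in (2.5). This gives (2.3). ∎

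## 3 A maximum principle

We return to problem (1.1), (1.2). Fix $a>1$, an $\mathcal F_0$-measurable initial state $x_0\in L^{2a}$, and a convex set $\mathbf U$. Let $\mathbb U$ be the set of adapted $\mathbf U$-valued controls with $u_n\in L^{2a}$ for all $n$.

The coefficients may be random. At time $n$, the functions $b,\sigma,l$ are jointly measurable with respect to $\mathcal F_n$ and the Borel sets in $(x,u)$. The same holds for $\Phi$ with $\mathcal F_N$. We assume the following for some constant $L$, for $0\le n\le N-1$, and on every path.

- **(H3.1)** $b(n,0,0)$ and $\sigma(n,0,0)$ belong to $L^{2a}$.
- **(H3.2)** For $\phi=b,\sigma$, the function $\phi(n,\cdot,\cdot)$ is differentiable and
$$|\phi(n,x,u)-\phi(n,x',u')|\le L(|x-x'|+|u-u'|).$$
- **(H3.3)** The functions $l(n,\cdot,\cdot)$ and $\Phi$ are differentiable, and
$$|l_x(n,x,u)|\le L(1+|x|+|u|),\qquad |\Phi_x(x)|\le L(1+|x|).$$

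Each condition follows from the one with the same label in [8]. They do not make $\mathcal C(u)$ integrable for every control. We call $u^*\in\mathbb U$ *optimal* if $\mathcal C(u^*)$ is integrable and $J(u^*)\le J(u)$ for every $u\in\mathbb U$ with $\mathcal C(u)$ integrable. This includes every minimizer with finite cost.

Put
$$F_n(x,u)=x+b(n,x,u)+\sigma(n,x,u)\xi_n,\qquad K_n=1+L+L|\xi_n|.$$
Then $K_n$ has moments of all orders, $F_n(0,0)\in L^{2+}$, and
$$|\partial_xF_n|\le K_n,\qquad |\partial_uF_n|\le K_n,\qquad |F_n(x,u)|\le|F_n(0,0)|+K_n(|x|+|u|).\tag{3.1}$$
For $u\in\mathbb U$, the recursion $X_{n+1}=F_n(X_n,u_n)$ thus defines a unique adapted state, with $X_n\in L^{2+}$.

Fix $u^*\in\mathbb U$ with state $X^*$, and write $\phi^*(n)=\phi(n,X_n^*,u_n^*)$. Define random functions
$$W_N(x)=\Phi(x),\qquad W_n(x)=l(n,x,u_n^*)+W_{n+1}\big(F_n(x,u_n^*)\big).$$
On each path, $W_n(x)$ is the cost of starting from $x$ at time $n$ and applying $u_n^*,\dots,u_{N-1}^*$. By the chain rule, $W_n$ is differentiable and
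$$W_n'(x)=l_x(n,x,u_n^*)+W_{n+1}'\big(F_n(x,u_n^*)\big)\,\partial_xF_n(x,u_n^*).\tag{3.2}$$
We need one bound on these derivatives.

**Lemma 2.** *Assume (H3.1)–(H3.3). For each $0\le n\le N$ and each nonnegative $Y\in L^{2+}$, there is $Z\in L^{2+}$ such that, on every path, $|W_n'(x)|\le Z$ whenever $|x|\le Y$.*

*Proof.* For $n=N$, take $Z=L(1+Y)$. Suppose the claim holds at time $n+1$, and let $\widetilde Z$ be the bound it gives for
$$\widetilde Y=|F_n(0,0)|+K_n(Y+|u_n^*|)\in L^{2+}.$$
By (3.1) and (3.2), $Z=L(1+Y+|u_n^*|)+K_n\widetilde Z$ works at time $n$. ∎

We can now prove the maximum principle of Han and Li.

**Theorem 2.** *Assume (H3.1)–(H3.3), and let $u^*$ be optimal. Consider the adjoint equation*
$$\begin{cases}
p_n+q_n\eta_n=p_{n+1}+p_{n+1}b_x^*(n+1)+\beta_{n+1}q_{n+1}\sigma_x^*(n+1)\\
\qquad\qquad\qquad+\,l_x^*(n+1)+p_{n+1}\sigma_x^*(n+1)\xi_{n+1},\\
p_N=\Phi_x(X_N^*),\qquad q_N=0,
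\end{cases}\tag{3.3}$$
*where, as in [8], the terms containing $b_x^*(N)$, $\sigma_x^*(N)$ or $l_x^*(N)$ are zero. It has a unique solution $(p,q)$ in the sense of (2.3). Set*
$$\Gamma_n=p_nb_u^*(n)+p_n\sigma_u^*(n)\sum_{k=0}^{n-1}c(n,k)\xi_k+\beta_nq_n\sigma_u^*(n)+l_u^*(n).$$
*Then, for every $u\in\mathbb U$ and $0\le n\le N-1$,*
$$\Gamma_n\,(u_n-u_n^*)\ge0\qquad\text{a.s.}\tag{3.4}$$

*Proof.* Equation (3.3) is (2.2) with
$$f_n=l_x^*(n),\qquad g_n=1+b_x^*(n),\qquad h_n=\sigma_x^*(n),\qquad y=\Phi_x(X_N^*).$$
Here $g,h$ are bounded by (H3.2), and $f_n,y\in L^{2+}$ by (H3.3). At $x=X_n^*$, formula (3.2) is exactly (2.4), so $\lambda_n=W_n'(X_n^*)$. Theorem 1 gives the unique solution, and (2.5) and (2.6) give
$$\Gamma_n=l_u^*(n)+\mathbb E_n\big[\lambda_{n+1}\big(b_u^*(n)+\sigma_u^*(n)\xi_n\big)\big].\tag{3.5}$$

Fix $n$ and $u\in\mathbb U$. Put $v=u_n-u_n^*$ and
$$\varphi(t)=l(n,X_n^*,u_n^*+tv),\qquad \psi(t)=W_{n+1}\big(F_n(X_n^*,u_n^*+tv)\big).$$
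Lemma 2 at time $n+1$, with $Y=|X_{n+1}^*|+K_n|v|$, shows that $|\psi'(t)|\le ZK_n|v|$ on $[0,1]$. This bound is integrable, and (3.5) yields
$$\Gamma_nv=\varphi'(0)+\mathbb E_n\psi'(0).\tag{3.6}$$
The random variable
$$S=\sup_{j\ge1}\,j\,|\varphi(1/j)-\varphi(0)|$$
is $\mathcal F_n$-measurable. It is finite because a convergent sequence is bounded. For an integer $M\ge1$, let
$$\mathcal A=\{\Gamma_nv<0,\ S\le M\}\in\mathcal F_n .$$

Define $u^j$ by replacing $u_n^*$ with $u_n^*+j^{-1}\mathbf 1_{\mathcal A}v$ and keeping the random variables $u_k^*$, $k\ne n$. Since $\mathbf U$ is convex, $u^j\in\mathbb U$. The state is unchanged up to time $n$, so the definition of $W_{n+1}$ gives
$$j\big[\mathcal C(u^j)-\mathcal C(u^*)\big]=\mathbf 1_{\mathcal A}\,j\big[\varphi(1/j)-\varphi(0)+\psi(1/j)-\psi(0)\big].$$
By the mean value theorem for $\psi$, the right side is at most $M+ZK_n|v|$ in absolute value. In particular, $\mathcal C(u^j)$ is integrable. Optimality, dominated convergence and (3.6) now give
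$$0\le\lim_{j\to\infty}j\big[J(u^j)-J(u^*)\big]=\mathbb E\big[\mathbf 1_{\mathcal A}\big(\varphi'(0)+\psi'(0)\big)\big]=\mathbb E[\mathbf 1_{\mathcal A}\Gamma_nv].$$
Since $\Gamma_nv<0$ on $\mathcal A$, we have $P(\mathcal A)=0$. Taking the union over $M$ proves (3.4). ∎

**Remark 2.** The restriction to $\{S\le M\}$ takes the place of a growth condition on $l_u$. Without such a condition, the directional derivative formula [8, (3.6)] can fail. Take $N=2$, $\mathbf U=\mathbb R$, $b=\sigma=\Phi=0$ and $l(n,x,u)=e^{u^4}$ for $n=0,1$. The hypotheses of [8] hold and $u^*=0$ is optimal. For the admissible control $u=(0,\xi_0)$, however, $J(\varepsilon u)=+\infty$ for every $\varepsilon>0$.

**Remark 3.** The proofs hold in any finite dimensions, with products in the order written. Read $\lambda_n$, $p_n$ and the derivatives of scalar functions as row vectors. Read the other derivatives as Jacobian matrices, and the $1$ in $g_n$ as the identity matrix.

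If $B^H$ has $m$ independent components, apply Lemma 1 to each. Let $\sigma^i$ be the columns of $\sigma$, put $h_n^i=(\sigma^i)_x^*(n)$ and $q_n^i=\mathbb E_n[\eta_n^i\Theta_{n+1}]$, and sum every term containing $\sigma$ or $h$ over $i$. Take $K_n=1+L+L\sum_i|\xi_n^i|$. The functions $\varphi$ and $\psi$ remain scalar, so the final argument is unchanged.

**Remark 4.** Gaussianity serves only to give the explicit form of (2.1). For any noise with finite moments of all orders, put $\zeta_n=\mathbb E_n\xi_n$, $\beta_n=1$ and $\eta_n=\xi_n-\zeta_n$. Theorems 1 and 2 then hold with the same proofs, with $(p,q)$ defined by (2.3) and with $\zeta_n$ in place of $\sum_{k<n}c(n,k)\xi_k$.

**Corollary 1.** *Under the assumptions of Theorem 2, $\Gamma_n=0$ almost surely on the event that $u_n^*$ is interior to $\mathbf U$. If $H=1/2$, then $\Gamma_n=p_nb_u^*(n)+q_n\sigma_u^*(n)+l_u^*(n)$.*

*Proof.* For the first claim, apply (3.4) to constant controls from a countable dense subset of $\mathbf U$. If $H=1/2$, then $\Sigma$ is the identity, so $\beta_n=1$ and $\zeta_n=0$. ∎

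## 4 Application to linear quadratic control

We recover the characterization in [8, Section 4]. Let $\mathbf U=\mathbb R$, and consider
$$X_{n+1}=X_n+A_nX_n+B_nu_n+(C_nX_n+D_nu_n)\xi_n,\qquad X_0=x_0,$$
$$J(u)=\frac12\,\mathbb E\Big[\sum_{n=0}^{N-1}(Q_nX_n^2+R_nu_n^2)+GX_N^2\Big].$$
The coefficients are deterministic, with $Q_n,G\ge0$ and $R_n>0$. Conditions (H3.1)–(H3.3) hold, and every admissible control has finite cost.

**Theorem 3.** *For this problem, let $u^*\in\mathbb U$, and let $(p,q)$ solve (3.3) along $u^*$ in the sense of (2.3). Then $u^*$ is optimal if and only if, for $0\le n\le N-1$,*
$$u_n^*=-R_n^{-1}\Big[B_np_n+D_np_n\sum_{k=0}^{n-1}c(n,k)\xi_k+\beta_nD_nq_n\Big]\qquad\text{a.s.}\tag{4.1}$$
*There is at most one optimal control in $\mathbb U$.*

*Proof.* Condition (4.1) says that $\Gamma_n=0$, so it is necessary by Corollary 1.

For the converse, let $u\in\mathbb U$ have state $X$, and put $v=u-u^*$ and $V=X-X^*$. The state equation and (2.4) give, on every path,
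$$\lambda_{n+1}V_{n+1}-\lambda_nV_n=-Q_nX_n^*V_n+\lambda_{n+1}(B_n+D_n\xi_n)v_n .$$
Sum over $n$, using $V_0=0$ and $\lambda_N=GX_N^*$. Then expand the squares in $J(u)$ and apply (3.5), whose derivation did not use optimality. The result is
$$J(u)-J(u^*)=\mathbb E\sum_{n=0}^{N-1}\Gamma_nv_n+\frac12\,\mathbb E\Big[\sum_{n=0}^{N-1}(Q_nV_n^2+R_nv_n^2)+GV_N^2\Big].$$
Under (4.1) the first term vanishes. The second is positive unless $u=u^*$ almost surely. This proves sufficiency and uniqueness. ∎

## References

[1] Kushner, H.J.: Necessary conditions for continuous parameter stochastic optimization problems. SIAM J. Control **10**(3), 550–565 (1972)

[2] Bismut, J.-M.: Conjugate convex functions in optimal stochastic control. J. Math. Anal. Appl. **44**(2), 384–404 (1973)

[3] Peng, S.: A general stochastic maximum principle for optimal control problems. SIAM J. Control Optim. **28**(4), 966–979 (1990)

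[4] Pardoux, E., Peng, S.: Adapted solution of a backward stochastic differential equation. Systems Control Lett. **14**(1), 55–61 (1990)

[5] Lin, X., Zhang, W.: A maximum principle for optimal control of discrete-time stochastic systems with multiplicative noise. IEEE Trans. Automat. Control **60**(4), 1121–1126 (2015)

[6] Dong, B., Nie, T., Wu, Z.: Maximum principle for discrete-time stochastic control problem of mean-field type. Automatica **144**, 110497 (2022)

[7] Han, Y., Hu, Y., Song, J.: Maximum principle for general controlled systems driven by fractional Brownian motions. Appl. Math. Optim. **67**(2), 279–322 (2013)

[8] Han, Y., Li, Y.: Maximum principle for discrete-time control systems driven by fractional noises and related backward stochastic difference equations. arXiv:2412.16821 (2024); Systems Control Lett. **204** (2025)

[9] Han, Y., Li, Y.: Maximum principle for optimal control of infinite horizon stochastic difference equations driven by fractional noises. arXiv:2510.20058 (2025)

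[10] Han, Y., Li, Y., Wang, C.: Maximum principle for discrete-time stochastic recursive games driven by fractional noises. arXiv:2611.00740 (2026)

[11] Han, Y., Li, Y.: Maximum principle for discrete-time mean-field control problems driven by fractional noises. arXiv:2612.25633 (2026)

[12] Han, Y., Xu, J.: A samplewise backpropagation method for neural networks driven by fractional Brownian motion. arXiv:2606.29438 (2026)

[13] Carpentier, P., Cohen, G., Dallagi, A.: Particle methods for stochastic optimal control problems. arXiv:0907.4663 (2009)

[14] Jeon, J., Huh, J., Koo, H.K., Lim, B.H.: Scalable Pontryagin-guided adjoint-to-control recovery for constrained dynamic portfolio choice. arXiv:2608.15667 (2026)

[15] Niu, Z., Moon, J., Meng, Q.: Fully coupled nonlinear FBSΔEs: maximum principle and LQ control insights. arXiv:2507.20075 (2025)

[16] Bielecki, T.R., Cialenco, I., Chen, T.: Dynamic conic finance via backward stochastic difference equations. arXiv:1412.6459 (2014)
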